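# Nested Step Sizes Give Gradient Descent on the Stiefel Manifold with One Newton–Schulz Iteration the Complexity Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Huang showed that gradient descent on the Stiefel manifold, with the retraction replaced by one Newton–Schulz iteration, finds an $\epsilon$-stationary point in about $\epsilon^{-8/3}$ iterations and converges linearly near a minimizer. We keep their iteration and change only the step sizes. Under their smoothness assumption the new method needs $O(\epsilon^{-2})$ steps, with all trial steps counted. If the Hessian is Lipschitz continuous, it needs $\epsilon^{-3/2}$ steps up to a polylogarithmic factor, so gradient steps alone attain the exponent of cubic regularization. The factor depends on the number of dyadic scales occupied by the Hessian spectrum, and not otherwise on the dimension. We show that no step size rule has a bound of this form with a smaller exponent. For every $C^\infty$ objective the exponent drops to $1/2+o(1)$. Near a minimizer satisfying a Polyak–Łojasiewicz condition, the cost of halving the residual becomes polylogarithmic, instead of linear, in the condition number.

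**Keywords:** Stiefel manifold, infeasible methods, Newton–Schulz iteration, step size selection, iteration complexity

## 1 Introduction

The subject of this paper is the problem
$$\min_{X\in \mathrm{St}(p,n)} f(X),\qquad \mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\},\tag{1}$$
for a continuously differentiable, possibly nonconvex, function $f$ on $\mathbb R^{n\times p}$. We ask how many gradient steps are needed to reach an $\epsilon$-stationary point when the iterates are never orthonormalized exactly.

Feasible methods return to the manifold after every step. Among them, Riemannian gradient descent needs $O(\epsilon^{-2})$ iterations [2]. With a Lipschitz Hessian, momentum lowers the exponent to $7/4$ [3], and cubic regularization lowers it to $3/2$ [4]. In Euclidean spaces of unrestricted dimension, $7/4$ is optimal for deterministic first-order methods [5], and $3/2$ is optimal for second-order methods [6]. The exponent $3/2$ is also reached by Newton-type steps built from finite differences of gradients, at the price of a power of the dimension [7].

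Infeasible methods replace the retraction by matrix products. The landing method [8, 9] and its variant without a tunable penalty [10] need $O(\epsilon^{-2})$ iterations. A second-order landing method converges locally at a quadratic rate [11]. Another option, used in [12, 13], is to follow each step by a single Newton–Schulz iteration. Su and Huang [1] study it in the form
$$X^+=\Psi\big(X-\alpha\,\widehat g(X)\big),\qquad \widehat g(X)=\mathrm{skew}(\nabla f(X)X^T)X,\qquad \Psi(Z)=\tfrac12Z(3I_p-Z^TZ).\tag{2}$$
Their algorithm, IRGD-StieONS, chooses a bounded step size $\alpha$ by backtracking. For a Lipschitz gradient they prove global convergence, with a complexity exponent arbitrarily close to $8/3$ [1, Theorem 3.8]. Under a local Polyak–Łojasiewicz (PŁ) condition they prove a linear rate, at which a halving of the error costs a number of iterations proportional to the condition number [1, Theorem 3.11 and Remark 1].

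Gradient steps are known to do better under extra structure. For functions definable in an o-minimal structure, bounded Euclidean gradient descent needs $o(1/\epsilon)$ steps [14]. Long steps separated by short damping steps underlie telescopic integrators for stiff equations [15]. They also underlie the Big-Step-Little-Step method for sums of non-interacting strongly convex functions [16], and a local method for minimizers with quartic growth [17]. We know of no earlier bound with exponent $3/2$ on general nonconvex problems for a method that moves only along gradients, even in Euclidean space.

Our contributions are as follows. Here $K(\epsilon)$ counts every evaluation of (2), accepted or not.

- We give a step size rule for (2) that converges globally, with $K(\epsilon)=O(\epsilon^{-2})$, under the smoothness assumption of [1] (Theorem 3.5).
- For a Lipschitz Hessian, the same rule satisfies
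$$K(\epsilon)\le C\,\epsilon^{-3/2}\Big(5+\frac{\log(1/\epsilon)}{d+1}\Big)^{7(d+1)}$$
(Theorem 3.8). The constant $C$ does not depend on $n$ or $p$. The integer $d\le\dim\mathrm{St}(p,n)$ counts the dyadic scales in the Hessian spectrum, and the algorithm does not need to know it.
- For $f\in C^r$, $r\ge3$, the exponent improves to $\frac12+\min\{1,\frac{m-1}{r-1}\}$, where $m\ge1$ bounds the nullity of the Hessian at critical points (Theorem 3.10). In particular, $K(\epsilon)\le\epsilon^{-1/2-o(1)}$ for every $f\in C^\infty$.
- Under the local PŁ condition the iterates converge R-linearly. With a Lipschitz Hessian, the cost of each halving is polylogarithmic in the condition number (Theorem 3.12).
- On instances with bounded $d$, every step size rule for (2) needs $\Omega(\epsilon^{-3/2})$ steps. Every rule with bounded step sizes, including IRGD-StieONS, needs $\Omega(\epsilon^{-2})$ (Theorem 4.1).

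Several ingredients are borrowed. The nested schedule is a version of those in [15, 16], and the division of work among candidate schedules is Levin's [18]. The alternative between a large decrease of $f$ and a contraction of the gradient appears in analyses of regularized Newton methods, such as [19]. The estimate of near-critical values rests on Yomdin's work [20], and the hard instance adapts that of [6]. The main new step is Lemma 3.7. It shows that a nested schedule remains a descent scheme over distances of nearly $\sqrt\epsilon$, despite negative curvature, a varying Hessian and infeasibility.

Section 2 fixes notation. Section 3 states and analyzes the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. Three auxiliary proofs are in Section 6.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Frobenius norm and the operator norms it induces, and $\|\cdot\|_2$ for the spectral norm of a matrix. The symmetric and skew-symmetric parts of a square matrix are $\mathrm{sym}$ and $\mathrm{skew}$. The dimension of $\mathrm{St}(p,n)$ is $N\ge1$. Put
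$$\delta(X)=\|X^TX-I_p\|,\qquad \mathcal N=\{X:\delta(X)\le\tfrac12\},\qquad e(X)=\max\{\|\widehat g(X)\|,\sqrt{\delta(X)}\}.$$
We call $X$ *$\epsilon$-stationary* if $e(X)\le\epsilon$. The constraint violation is then at most $\epsilon^2$.

For $\delta(X)<1$, let $\mathrm P(X)=X(X^TX)^{-1/2}$ be the polar factor, and let $\bar f=f\circ \mathrm P$. Comparing singular values gives
$$\|X-\mathrm P(X)\|\le\delta(X).\tag{3}$$

At $Y\in\mathrm{St}(p,n)$ we use the canonical metric $\langle V_1,V_2\rangle_Y=\mathrm{trace}(V_1^T(I_n-\frac12YY^T)V_2)$. It satisfies $\frac12\|V\|^2\le\langle V,V\rangle_Y\le\|V\|^2$ for all $V\in\mathbb R^{n\times p}$. The Riemannian gradient in this metric is $2\widehat g(Y)$ [21].

For $f\in C^2$, let $H_Y$ be half the Riemannian Hessian. It is self-adjoint on the tangent space $\mathrm T_Y=\{V:\mathrm{sym}(Y^TV)=0\}$. By the formula for the Christoffel function in [21], $H_YV=\mathrm D\widehat g(Y)[V]+\Gamma_Y(V,\widehat g(Y))$, where
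$$\Gamma_Y(V_1,V_2)=\mathrm{sym}(V_1V_2^T)Y+Y\,\mathrm{sym}\big(V_1^T(I_n-YY^T)V_2\big).$$
Consequently, for $V\in \mathrm T_Y$,
$$\|H_YV-\mathrm D\widehat g(Y)[V]\|\le2\|\widehat g(Y)\|_2\|V\|,\qquad \|H_YV\|\le\big(\|\nabla^2f(Y)\|+4\|\nabla f(Y)\|_2\big)\|V\|.\tag{4}$$

The *dyadic bands* are the intervals $J_l=(2^{-l-1},2^{-l}]$, $l\in\mathbb Z$. Let $d(\epsilon)$ be the maximum, over $Y\in\mathrm{St}(p,n)$, of the number of bands containing an eigenvalue of $H_Y$ larger than $\sqrt\epsilon$. Clearly $d(\epsilon)\le N$. The occupied bands may change with $Y$, and negative eigenvalues are not counted.

The following result of Yomdin is needed only for Theorem 3.10.

**Lemma 2.1** ([20]). *For all positive integers $m$ and $D$ there is a number $n_0(m,D)$ with the following property. Let $q$ be a polynomial of degree at most $D$ on $\mathbb R^m$, let $\mathcal B$ be a ball of radius $\varrho$, and let $\gamma>0$. Then $\{q(u):u\in\mathcal B,\ \|\nabla q(u)\|\le\gamma\}$ can be covered by $n_0(m,D)$ intervals of length $\gamma\varrho$.*

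## 3 Gradient descent with one Newton–Schulz iteration and nested step sizes (Nested-StieONS)

A *list* is a finite increasing sequence of integers $\ell=(l_1<\dots<l_h)$, $h\ge1$. It determines step sizes $a_j=2^{l_j}$. Treating these as letters, define words
$$W_0=\text{empty},\qquad W_j=W_{j-1}\,(a_jW_{j-1})^{T_j},\qquad T_j=l_{j+1}-l_j+4\qquad(1\le j<h).$$
The *schedule* $\beta_0,\beta_1,\dots$ of $\ell$ is the periodic repetition of the word $W_{h-1}a_h$. For example, $\ell=(0,3)$ gives seven steps of size $1$, then one step of size $8$, and so on. A list with one entry gives a constant step size. The period and the *weight* of $\ell$ are
$$\tau(\ell)=\prod_{j<h}(l_{j+1}-l_j+5),\qquad w(\ell)=(|l_1|+2)\,\tau(\ell).$$
Since $\sum_{l\in\mathbb Z}(|l|+2)^{-2}\le\frac54$ and $\sum_{t\ge1}(t+5)^{-2}\le\frac15$, we have
$$\sum_\ell w(\ell)^{-2}\le\tfrac54\sum_{h\ge1}5^{1-h}<2.\tag{5}$$

Let $L=\max_{\mathcal N}\|\nabla f\|$, fix $A\ge\max\{1,4L\}$, and put $F=f+A\delta$. This function is used only to accept or reject points. The segment from $X\in\mathcal N$ to $\mathrm P(X)$ lies in $\mathcal N$, so (3) gives
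$$\tfrac34A\delta(X)\le F(X)-\bar f(X)\le\tfrac54A\delta(X).\tag{6}$$

**Algorithm 1 (Nested-StieONS).** The input is $Z_0\in\mathcal N$ and $A$. Outer iteration $i=0,1,\dots$ proceeds as follows.

1. Put $Z=Z_i$ and $G=G_i=\min\{e(Z),\frac15\}$. Stop if $G=0$. Set $B=4$.
2. Put $R=\sqrt{G/B}$. For each list $\ell$ with $w(\ell)^2\le B$, start from $X_0=Z$ and take $\lfloor B/w(\ell)^2\rfloor$ steps
$$X_{k+1}=\Psi\big(X_k-\alpha_k\widehat g(X_k)\big),\qquad \alpha_k=\min\{\beta_k,\ R/\|\widehat g(X_k)\|\},$$
where $R/0=+\infty$.
3. As soon as a new point $X$ satisfies either
$$F(X)\le F(Z)-G^{3/2}/B\tag{D}$$
or
$$F(X)\le F(Z)\quad\text{and}\quad e(X)\le G/2,\tag{H}$$
set $Z_{i+1}=X$ and $B_i=B$, and end the outer iteration.
4. If no point is accepted, double $B$ and return to Step 2.

The trial sequences leading from $Z_i$ to $Z_{i+1}$ join into one sequence of steps (2), whose points we call the *accepted iterates*. An outer iteration has *type D* if $Z_{i+1}$ satisfies (D), and *type H* otherwise.

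Each step uses one gradient, one function value and one Newton–Schulz iteration. Only a fixed number of matrices is stored. By (5), outer iteration $i$ takes at most $4B_i$ steps. We let $K(\epsilon)$ be the total number of steps taken until some $Z_i$ is $\epsilon$-stationary.

### 3.1 Global Convergence Analysis

We use two levels of smoothness. The first is Assumption 3.1 of [1].

**Assumption 3.1.** $\nabla f$ is Lipschitz continuous on $\mathcal N$.

**Assumption 3.2.** $f$ is $C^2$ near $\mathcal N$, and $\nabla^2f$ is Lipschitz continuous on $\mathcal N$.

Let $M$ be an upper bound for $A$, for $\max_{\mathcal N}f-\min_{\mathcal N}f$, and for the Lipschitz constants in the assumptions in force. Unless stated otherwise, the positive constants $C$, $c$ and those implied by $O(\cdot)$ depend only on $M$. Since $\|X\|_2^2\le\frac32$ on $\mathcal N$, the map $\widehat g$ is bounded and Lipschitz there with such constants. Under Assumption 3.2, so is $\mathrm D\widehat g$.

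The first lemma describes a single step. Its proof is in Section 6.1.

**Lemma 3.3.** *Suppose Assumption 3.1 holds. Let $X\in\mathcal N$, $g=\widehat g(X)$, $\delta=\delta(X)$, $\alpha\ge0$ and $s=\alpha\|g\|\le\sqrt{0.2}$. Then the point $X^+$ in (2) lies in $\mathcal N$, and*
$$\delta(X^+)\le(\delta+s^2)^2,\qquad\|X^+-X+\alpha g\|\le\delta+s^2.\tag{7}$$
*The curve $U(t)=\mathrm P(X-tg)$, $0\le t\le\alpha$, joins $\mathrm P(X)$ to $\mathrm P(X^+)$ and satisfies*
$$\|U(t)-X+tg\|\le\delta+s^2,\qquad\|U'(t)+g\|\le C(\delta+s)\|g\|.\tag{8}$$
*Moreover, there is an integer $l_0$, depending only on $M$, such that $\alpha\le2^{l_0}$ implies*
$$F(X^+)\le F(X)-\tfrac12s\|g\|-\tfrac1{16}\delta.\tag{9}$$

Hence all trial points lie in $\mathcal N$. If $e(Z)\le\frac15$, then $\delta(Z)\le G^2$ and $R^2\le G/4$. Induction in (7) then gives, for every trial sequence,
$$\delta(X_k)\le G^2/4,\qquad\|X_k-Z\|\le k(2R+G^2)\qquad(k\ge1).\tag{10}$$

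We next show that the search terminates.

**Theorem 3.4.** *Under Assumption 3.1, every outer iteration ends, and $B_i\le CG_i^{-1/4}$.*

*Proof.* Consider the list $(l_0)$. By (9), $F$ does not increase along its trial sequence. Suppose none of $X_1,\dots,X_k$ satisfies (H). Then each of $X_0,\dots,X_k$ has $\|\widehat g\|>G/2$ or $\delta>G^2/4$, so (9) yields
$$F(X_k)\le F(Z)-c\,k\,G\min\{G,R\}.\tag{11}$$
When $B\ge(|l_0|+2)^2$, this list receives $k\ge cB$ steps. The decrease is then at least $c\min\{BG^2,\sqrt B\,G^{3/2}\}$. This exceeds $G^{3/2}/B$ once $B\ge CG^{-1/4}$. ∎

**Theorem 3.5.** *Suppose Assumption 3.1 holds. Then $K(\epsilon)\le C\epsilon^{-2}$ for $0<\epsilon<\frac15$. If Algorithm 1 does not stop, then $e\to0$ and $f$ converges along the accepted iterates.*

*Proof.* Consider the outer iterations before the first $\epsilon$-stationary $Z_i$. They all have $G_i>\epsilon$. Let $n_D$ be the number of those of type D. The values $F(Z_i)$ do not increase, and by Theorem 3.4 a type D iteration lowers them by at least $cG_i^{7/4}$. Thus $n_D\le C\epsilon^{-7/4}$.

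Cut the sequence of outer iterations after each one of type D. This produces at most $n_D+1$ strings, and inside a string $G_{i+1}\le G_i/2$. A string therefore has at most $C\log(1/\epsilon)$ members and costs at most $C\sum G_i^{-1/4}\le C\epsilon^{-1/4}$ steps. The bound on $K(\epsilon)$ follows.

If $G_i<\frac15$, then (10) and Theorem 3.4 place all accepted iterates of outer iteration $i$ within $CG_i^{3/8}$ of $Z_i$. They consequently satisfy $e\le CG_i^{3/8}$. The sum of $G_i^{7/4}$ over all type D iterations is finite. So if there are infinitely many of these, both $G_i$ and $G_{i+1}$ tend to zero along them. Type H iterations at least halve $G_i$, and hence $G_i\to0$ in every case. Since $F(Z_i)$ converges, both remaining claims follow. ∎

To go below the exponent $2$, we use lists adapted to the spectrum. A list *covers* a number $\lambda$ if $\lambda\le1/a_h$ or $\lambda\in J_{l_j}$ for some $j<h$. It covers a self-adjoint operator if it covers every eigenvalue.

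The next lemma, proved in Section 6.2, bounds the effect of one period on the initial gradient and on errors made along the way.

**Lemma 3.6.** *Let $\ell$ cover $\lambda\ge0$, and write $\pi_{i,k}=\prod_{i\le t<k}|1-\beta_t\lambda|$. For $0\le k<\tau(\ell)$ and all $0\le i<k$:*

*(a) $\pi_{0,k}\le1$ and $\beta_i\pi_{i+1,k}\le a_h$.*

*(b) If $\beta_k\lambda>1$, then $\beta_k\lambda\,\pi_{0,k}\le\frac1{16}$ and $\beta_k\lambda\,\beta_i\pi_{i+1,k}\le a_h$.*

We now carry this over to the nonlinear, infeasible iteration.

**Lemma 3.7.** *Suppose Assumptions 3.1 and 3.2 hold. There is a constant $C_1$, depending only on $M$, with the following property. Let $0<G=e(Z)\le\frac15$, $Y=\mathrm P(Z)$, $B\ge4$ and $R=\sqrt{G/B}$. Let $\ell$ be a list with $h\ge2$ and period $\tau$ that covers $H_Y$, and assume*
$$a_1\le1\le a_h,\qquad G\le a_1R,\qquad a_hG\le2R,\qquad C_1\tau a_hR\le1.\tag{12}$$
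*Then, for some $1\le k\le\tau$, the trial point $X_k$ of $\ell$ either satisfies (H) or satisfies both*
$$F(X_k)\le F(Z)-\tfrac1{32}a_hG^2\qquad\text{and}\qquad\bar f(X_k)\le\bar f(Z)-\tfrac1{32}a_hG^2.\tag{13}$$

*Proof.* Write $g_k=\widehat g(X_k)$, $\delta_k=\delta(X_k)$, $s_k=\alpha_k\|g_k\|$ and $H=H_Y$. By taking $C_1$ large, we may assume that the quantities $G\le R\le a_hR\le\tau a_hR$ are as small as needed.

*Step 1: a stopping index.* Let $k_*$ be the least $k\ge1$ such that
$$e(X_k)\le G/2\qquad\text{or}\qquad\sum_{i<k}s_i\|g_i\|\ge a_hG^2/4.$$
By (10), $\|g_k\|>G/2$ for $1\le k<k_*$. If step $\tau-1\ge1$ is reached, then $\beta_{\tau-1}=a_h$ gives $s_{\tau-1}\ge a_hG/2$. Hence $k_*\le\tau$.

If $\alpha_k<\beta_k$ for some $k<k_*$, then $s_k=R\ge a_hG/2$ and $\|g_k\|>R/a_h\ge G/2$, so $k_*=k+1$. Thus only the last step can be shortened.

The first and last steps have length at most $R$. The lengths of the others sum to at most $a_hG/2\le R$. Therefore $\sum_{k<k_*}s_k\le3R$. Since $\tau G^2\le R$, (3), (7) and (10) give $\|X_k-Y\|=O(R)$ for $k\le k_*$. All points used below thus lie in a ball about $Y$ that is contained in $\mathcal N$.

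*Step 2: linearization.* Let $\Pi V=V-Y\mathrm{sym}(Y^TV)$ be the orthogonal projection onto $\mathrm T_Y$, and let $|\cdot|$ be the norm of $\langle\cdot,\cdot\rangle_Y$. If $X^TV$ is skew-symmetric, then
$$\|V-\Pi V\|\le\|X-Y\|\,\|V\|.\tag{14}$$
This applies to $V=\widehat g(X)$. So $v_k=\Pi g_k$ satisfies $\|g_k-v_k\|=O(R\|g_k\|)$ and $\frac23\|g_k\|\le|v_k|\le\|g_k\|$.

Let $k<k_*$ and $0\le t\le\alpha_k$, and let $X'$ be any point with $\|X'-X_k+tg_k\|\le\delta_k+s_k^2$. Then $X'-X_k=-tv_k+O(Rs_k+\delta_k)$. Lipschitz continuity of $\mathrm D\widehat g$ gives
$$\widehat g(X')-g_k=\mathrm D\widehat g(Y)[X'-X_k]+O(R\|X'-X_k\|).$$
Using (4) and $\|\widehat g(Y)\|=O(G)=O(R)$, we obtain
$$\Pi\widehat g(X')=(I-tH)v_k+O(Rs_k+\delta_k).\tag{15}$$

*Step 3: curvature along the gradient.* We claim that
$$\alpha_k\langle v_k,Hv_k\rangle_Y\le\tfrac54|v_k|^2\qquad(0\le k<k_*).\tag{16}$$
For $k=0$ this holds because $\beta_0=a_1$ and no eigenvalue of $H$ exceeds $1/a_1$.

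Fix $1\le k<k_*$, so that $G\le3|v_k|$, and put $\nu=\max\{G,|v_0|,\dots,|v_k|\}$. By (7), (15) and $\delta_i\le G^2\le a_1RG$,
$$v_{i+1}=(I-\beta_iH)v_i+\xi_i,\qquad|\xi_i|\le CR\beta_i\nu\qquad(i<k).$$
With this constant $C$, put $\eta=C\tau a_hR$. We may assume $\eta\le\frac1{80}$. For $j\le k$,
$$v_j=\prod_{t<j}(I-\beta_tH)\,v_0+\sum_{i<j}\ \prod_{i<t<j}(I-\beta_tH)\,\xi_i.\tag{17}$$

Split $v_j=v_j^++v_j^-$ according to the nonnegative and the negative eigenvalues of $H$. Lemma 3.6(a), (17) and $|v_0|\le G$ give $|v_j^+|\le G+\eta\nu$. On the negative subspace, $I-\beta_iH$ shortens no vector, so $|v_{i+1}^-|\ge|v_i^-|-|\xi_i|$. Hence $|v_j^-|\le|v_k|+\eta\nu$. It follows that $\nu\le G+|v_k|+2\eta\nu$, and so $\nu\le5|v_k|$.

Let $Q$ be the spectral projector of $H$ for the eigenvalues above $1/\beta_k$. Lemma 3.6(b) and (17) yield
$$\beta_k|HQv_k|\le\tfrac1{16}G+\eta\nu\le\tfrac14|v_k|.$$
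On the complementary subspace $\beta_kH\preceq I$. Thus $\beta_k\langle v_k,Hv_k\rangle_Y\le\frac54|v_k|^2$, which implies (16) because $0<\alpha_k\le\beta_k$.

*Step 4: descent.* Let $k<k_*$, and let $U(t)$ be the curve of Lemma 3.3 for step $k$. Then
$$\tfrac{d}{dt}f(U(t))=2\langle\widehat g(U(t)),U'(t)\rangle_{U(t)}.$$
By (8), $U'(t)=-v_k+O(R\|g_k\|)$ and $\|\widehat g(U(t))\|=O(\|g_k\|+s_k+\delta_k)$. The metrics at $U(t)$ and $Y$ differ by $O(R)$. Applying (14) and (15) at $U(t)$ gives
$$\tfrac{d}{dt}f(U(t))=-2\langle(I-tH)v_k,v_k\rangle_Y+O\big(\|g_k\|(R\|g_k\|+Rs_k+\delta_k)\big).$$
Integrate over $[0,\alpha_k]$. By (16), the main term contributes at most $-\frac34\alpha_k|v_k|^2\le-\frac13s_k\|g_k\|$. Since $Rs_k\le a_hR\|g_k\|$, we get
$$\bar f(X_{k+1})\le\bar f(X_k)-\tfrac14s_k\|g_k\|+Cs_k\delta_k.\tag{18}$$
By (6) and (7), passing from $\bar f$ to $F$ adds at most $\frac52A(\delta_k^2+s_k^4)-\frac34A\delta_k$ to the right side. Here $s_k,\delta_k\le R$ and $s_k^4\le a_hR^2s_k\|g_k\|$. Therefore
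$$F(X_{k+1})\le F(X_k)-\tfrac18s_k\|g_k\|.\tag{19}$$

If $e(X_{k_*})\le G/2$, then (19) shows that $X_{k_*}$ satisfies (H). Otherwise $\sum_{k<k_*}s_k\|g_k\|\ge a_hG^2/4$. Summing (18) and (19), and using $\sum_{k<k_*} s_k\delta_k\le3RG^2$ and $a_h\ge1$, gives (13). ∎

The main result follows. For $0<\epsilon<\frac15$, put
$$\Xi=\Big(5+\frac{\log(1/\epsilon)}{d+1}\Big)^{d+1},\qquad d=d(\epsilon).$$

**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.2 hold. Then*
$$K(\epsilon)\le C\,\Xi^7\epsilon^{-3/2}\qquad(0<\epsilon<\tfrac15),$$
*where $C$ depends only on $M$. In particular, $K(\epsilon)\le\epsilon^{-3/2-o(1)}$ for every such $f$.*

*Proof.* We first show that
$$B_i\le C\Xi^3\qquad\text{whenever }G_i>\epsilon.\tag{20}$$
By Theorem 3.4, we may assume that $G=G_i$ is below a small constant depending on $M$. Then $G=e(Z_i)$. Let $B$ be the least power of two with $B\ge C_2\Xi^3$, where $C_2\ge1024$ is chosen below. Suppose that the search reaches this budget. Theorem 3.4 then gives $G/R=\sqrt{BG}\le CG^{3/8}$.

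We construct a list. By (4), there is a power of two $a_1\le\frac12$, depending only on $M$, such that no eigenvalue of any $H_Y$ exceeds $1/a_1$. As $G$ is small, $G\le a_1R$. Let $a_h$ be the power of two in $(R/G,2R/G]$. Then $a_h>1$ and
$$1/a_h\ge\tfrac12\sqrt{BG}>\sqrt\epsilon.$$
Between $l_1$ and $l_h$, insert every integer $l$ for which $J_l$ contains an eigenvalue of $H_{\mathrm P(Z_i)}$. There are at most $d$ such integers, and the resulting list covers $H_{\mathrm P(Z_i)}$.

The list has at most $d+1$ gaps, and their sum is $l_h-l_1\le\log(1/\epsilon)+C$. By the inequality of arithmetic and geometric means,
$$\tau\le w\le C\Big(5+\frac{\log(1/\epsilon)+C}{d+1}\Big)^{d+1}\le C_3\Xi,$$
where $C_3$ does not depend on $C_2$.

Choose $C_2$ so large that $B\ge w^3$ and $B\ge2C_1\tau$. The list then receives at least $\tau$ steps. Since $a_hR\le2/B$, all of (12) holds. By Lemma 3.7, some trial point satisfies (H) or lowers $F$ by at least
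$$\frac{a_hG^2}{32}\ge\frac{G^{3/2}}{32\sqrt B}\ge\frac{G^{3/2}}B.$$
The search therefore ends at this budget, which proves (20).

Now use the strings from the proof of Theorem 3.5. Each has at most $C\log(1/\epsilon)\le C\Xi$ members, so
$$K(\epsilon)\le C\Xi^4(n_D+1).\tag{21}$$
By (D) and (20), $n_D\le C\Xi^3\epsilon^{-3/2}$. This proves the bound, and the last statement follows from $d\le N$. ∎

**Remark 1.** We always have $d(\epsilon)=O(\log(1/\epsilon))$. As soon as $d(\epsilon)=o(\log(1/\epsilon))$, we get $\Xi=\epsilon^{-o(1)}$, even if the dimension grows as $\epsilon\to0$. So a larger exponent can occur only when the Hessian occupies a positive fraction of the dyadic scales above $\sqrt\epsilon$. The lower bound of [5] places no restriction on the number of scales, and there is no conflict with it.

**Remark 2.** The proof shows why one Newton–Schulz iteration suffices. A step of length $\sqrt G$ creates a constraint violation of order $G$, as large as the gradient itself. Step 3 tolerates errors of order $RG$, that is, nearly $G^{3/2}$. One iteration reduces the violation to order $G^2$.

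The bound on $n_D$ above allows near-critical points at every height of $f$. For smoother functions this is impossible. The next lemma is proved in Section 6.3.

**Lemma 3.9.** *Let $f\in C^r$ for an integer $r\ge3$. Suppose that $\dim\ker H_Y\le m$ at every critical point $Y$ of (1), where $1\le m\le N$. Put*
$$\theta=\tfrac12+\min\Big\{1,\frac{m-1}{r-1}\Big\}.$$
*There is a constant $C_f$ such that, for $0<\gamma\le1$, the set $\mathcal V_\gamma=\{f(Y):Y\in\mathrm{St}(p,n),\ \|\widehat g(Y)\|\le\gamma\}$ can be covered by $C_f\gamma^{-\theta}$ intervals of length $\gamma^{3/2}$.*

**Theorem 3.10.** *Under the hypotheses of Lemma 3.9, $K(\epsilon)\le C_f\,\Xi^7\epsilon^{-\theta}$ for $0<\epsilon<\frac15$. The constant $C_f$ may depend on $f$, $r$, $m$, $n$, $p$ and $A$, but not on $Z_0$. In particular, $K(\epsilon)\le\epsilon^{-1/2-o(1)}$ for every $f\in C^\infty$.*

*Proof.* Assumptions 3.1 and 3.2 hold, so by (21) it suffices to bound $n_D$. By (20), at most $C\Xi^3$ type D iterations have $G_i$ above a fixed small constant.

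Group the others according to $\gamma<G_i\le2\gamma$, where $\gamma=2^j\epsilon$ and $j\ge0$. By (3) and (6), the values $F(Z_i)$ in one group lie within $C\gamma^2$ of $\mathcal V_{C\gamma}$. By (D), (20) and the monotonicity of $F(Z_i)$, they are at least $c\gamma^{3/2}/\Xi^3$ apart. Lemma 3.9 shows that the group has at most $C_f\Xi^3\gamma^{-\theta}$ members.

Summing over $j$ gives $n_D\le C_f\Xi^3\epsilon^{-\theta}$. For $f\in C^\infty$, take $m=N$ and $r$ arbitrarily large. ∎

### 3.2 Local Convergence Rate Analysis

We assume that Algorithm 1 does not stop. The PŁ condition is imposed at one accumulation point only.

**Assumption 3.11.** Some accumulation point $X_*$ of $\{Z_i\}$ is a local minimizer of (1), and there is $\mu\in(0,1]$ such that
$$f(Y)-f(X_*)\le\frac1{2\mu}\|\widehat g(Y)\|^2$$
for all $Y\in\mathrm{St}(p,n)$ near $X_*$.

Under Assumption 3.2, let $\Lambda\ge1$ bound the eigenvalues of $H_{X_*}$, and put $\kappa=\Lambda/\mu$. Apart from the normalization $\mu\le1\le\Lambda$, this is the local condition number. Let $d_*\le N$ be the number of bands containing an eigenvalue of $H_{X_*}$.

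**Theorem 3.12.** *Suppose Assumptions 3.1 and 3.11 hold. There is a number $S$ such that, for all large $i$, outer iteration $i$ takes at most $S$ steps and $e(Z_{i+1})\le e(Z_i)/2$. The accepted iterates converge R-linearly to $X_*$. If Assumption 3.2 also holds, one can take*
$$S=8\,(13+\log_2\kappa)^{6d_*+6}.$$

*Proof.* As $Z\to X_*$ we have $G=e(Z)\to0$, and $\|\widehat g(\mathrm P(Z))\|\le G+CG^2$. So for $Z$ near $X_*$,
$$\bar f(Z)-f(X_*)\le G^2/\mu,\qquad F(Z)-f(X_*)\le(1/\mu+2A)G^2.\tag{22}$$
Fix any budget $B_*$. By (10), all trial points with $B\le B_*$ lie within $C_*\sqrt G$ of $Z$, where $C_*$ depends on $B_*$. For $Z$ near $X_*$ they therefore satisfy
$$F(X)\ge\bar f(X)\ge f(X_*).\tag{23}$$
By (22) and (23), none of them satisfies (D) when $G$ is small.

We next choose $B_*$ so that one of them satisfies (H). For small $G$ we have $R\ge G$. Then (11), (22) and (23) show that the list $(l_0)$ produces such a point within $C(1/\mu+A)$ steps. So a finite $B_*$ exists under Assumption 3.1.

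Under Assumption 3.2 we use a different list. Take powers of two
$$a_1\in\Big(\frac1{4\Lambda},\frac1{2\Lambda}\Big],\qquad a_h\in\Big(\frac{32}\mu,\frac{64}\mu\Big].$$
Between $l_1$ and $l_h$, insert every $l$ for which the closure of $J_l$ meets the spectrum of $H_{X_*}$. There are at most $2d_*$ such integers. By continuity of the spectrum, this list covers $H_Y$ for all $Y$ near $X_*$. Each factor in its weight is at most $13+\log_2\kappa$, so
$$w\le(13+\log_2\kappa)^{2d_*+2}.$$
Let $B_*$ be the least power of two with $B_*\ge w^3$. At this budget the list receives a full period, and (12) holds for small $G$. The second inequality of (13) contradicts (22) and (23). Hence Lemma 3.7 gives a point satisfying (H).

In both cases there is a ball about $X_*$ with the following property. An outer iteration starting in it takes at most $S=4B_*$ steps, at least halves $e$, and stays within $C_*\sqrt{e(Z_i)}$ of $Z_i$. In the second case $4B_*\le8w^3$.

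Choose $i_0$ such that $\|Z_{i_0}-X_*\|+4C_*\sqrt{e(Z_{i_0})}$ is less than the radius of this ball. Since $\sum_{j\ge0}2^{-j/2}<4$, induction shows that all later $Z_i$ remain in the ball. The displacements are bounded by a geometric sequence, so the accepted iterates converge R-linearly. Their limit is the accumulation point $X_*$. ∎

**Remark 3.** The method can accommodate practical step sizes, as that of [1] does. Each pass through Step 2 may begin with at most $B$ steps of any other rule with nonnegative step sizes, such as a safeguarded Barzilai–Borwein rule. These steps must be capped at length $R$ and submitted to the same tests. The proofs are unaffected, except that an outer iteration then costs at most $6B_i$ steps.

## 4 Lower bounds for step size rules

The next theorem shows that the exponent in Theorem 3.8 is optimal among bounds that depend only on $M$ and $d$. It also shows that unbounded step sizes are needed to reach it.

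**Theorem 4.1.** *There are absolute constants $M_0,d_0,c_0>0$ with the following property. For each $0<\epsilon\le\frac1{32}$ there exist $n$, $p$, a point $X_0\in\mathrm{St}(p,n)$ and a smooth $f$, with $M\le M_0$ and $d(\epsilon)\le d_0$, such that every sequence $X_{k+1}=\Psi(X_k-\alpha_k\widehat g(X_k))$ satisfies:*

*(a) For arbitrary real step sizes, $e(X_k)\le\epsilon$ implies $k\ge(8\epsilon)^{-3/2}$.*

*(b) If all $|\alpha_k|\le\alpha_+$ and the iterates lie in $\mathcal N$, then $e(X_k)\le\epsilon$ implies $k\ge c_0\epsilon^{-2}/\alpha_+$.*

*Proof.* We place the chain function of [6] on a product of circles. Let $\sigma=\sqrt{8\epsilon}\le\frac12$, $p=\lceil\sigma^{-3}\rceil$ and $n=2p$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\varphi=\pi+2\arctan$. With $y_0=1$, define
$$\Phi(y)=\sum_{j=1}^p\big[\psi(-y_{j-1})\varphi(-y_j)-\psi(y_{j-1})\varphi(y_j)\big].$$
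Every term of $\partial_j\Phi$ is nonpositive, and $\varphi'>1$ on $(-1,1)$. Hence
$$|\partial_j\Phi|>1\ \text{ if }|y_{j-1}|\ge1>|y_j|,\qquad \partial_j\Phi=0\ \text{ if }|y_{j-1}|\le\tfrac12\text{ and }y_j=0.\tag{24}$$

Put $x_j=X_{p+j,j}$ and $f(X)=\sigma^3\Phi(x/\sigma)$. Each variable occurs in at most two summands, and the summands have bounded derivatives. So, with absolute constants,
$$|f|,\ \|\nabla f\|,\ \|\nabla^3f\|\le C,\qquad\|\nabla^2f\|\le C\sigma,\qquad\|\nabla f\|_2\le C\sigma^2.$$
This bounds $M$, for $A=\max\{1,4L\}$. By (4), all eigenvalues of $H_Y$ are at most $C\sqrt\epsilon$, which bounds $d(\epsilon)$.

Let $X_0$ consist of the first $p$ columns of $I_n$. Suppose that column $j$ of $X$ is supported on rows $j$ and $p+j$, with entries $(u_j,x_j)$, for every $j$. Then column $j$ of $\widehat g(X)$ has the same support, with entries
$$\tfrac12\sigma^2\,\partial_j\Phi(x/\sigma)\,u_j\cdot(-x_j,u_j).\tag{25}$$
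On such matrices, $\Psi$ multiplies each column by a scalar. All iterates therefore have this form.

Suppose that $X\in\mathcal N$ has this form and that some $|x_j|<\sigma$. For the first such $j$ we have $u_j^2\ge\frac12-\sigma^2\ge\frac14$. Then (24) and (25) give $\|\widehat g(X)\|>\sigma^2/8=\epsilon$. Thus $e(X)\le\epsilon$ forces $|x_j|\ge\sigma$ for all $j$. On the other hand, (24) shows by induction that $x_j=0$ for all $j>k$ after $k$ steps. Hence $k\ge p$, which proves (a).

For (b), let $k_j$ be the first time at which $|x_j|>\sigma/2$, and let $k_0=0$. By (24), $x_j=0$ up to time $k_{j-1}$. By (25), one step turns the line spanned by $(u_j,x_j)$ through an angle of at most $C\alpha_+\sigma^2$. Since $u_j^2+x_j^2\le\frac32$, it follows that $k_j-k_{j-1}\ge c/(\alpha_+\sigma)$. Therefore $k\ge k_p\ge c\sigma^{-4}/\alpha_+$. ∎

Part (b) applies to IRGD-StieONS with any bounded choice of initial step sizes, including the safeguarded Barzilai–Borwein choice of [1]. On the same instances, Theorem 3.8 bounds the cost of Algorithm 1 by $\epsilon^{-3/2}$ times a fixed power of $\log(1/\epsilon)$.

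## 5 Conclusion and future work

Changing only the step sizes of the iteration in [1] lowers its complexity exponent from $8/3$ to $2$ for Lipschitz gradients, to $3/2$ for Lipschitz Hessians, and to $1/2$ for $C^\infty$ objectives. The last two statements hold up to a factor $\epsilon^{-o(1)}$. With a Lipschitz Hessian, the local dependence on the condition number also becomes polylogarithmic.

These results concern asymptotic complexity. The powers of the logarithms grow with the number of spectral scales, which can equal the dimension, and we make no claim about numerical performance. Theorem 4.1 lets the dimension grow, so it does not settle the best exponent for fixed $n$ and $p$. We also do not know whether the exponent $1/2$ is optimal among step size rules. Replacing the search over lists by a direct estimate of the occupied bands is a natural next step.

## 6 Appendix

### 6.1 Proof of Lemma 3.3

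Since $X^Tg$ is skew-symmetric,
$$E(t):=(X-tg)^T(X-tg)-I_p=X^TX-I_p+t^2g^Tg.$$
Thus $\|E(t)\|\le\delta+s^2\le0.7$ and $\|E'(t)\|\le2s\|g\|$ on $[0,\alpha]$. With $E=E(\alpha)$,
$$X^+=(X-\alpha g)(I_p-\tfrac12E),\qquad (X^+)^TX^+-I_p=-\tfrac34E^2+\tfrac14E^3.$$
Together with $\|X-\alpha g\|_2\le2$, this gives (7) and $\delta(X^+)\le0.49$.

The factor $I_p-\frac12E$ is positive definite and commutes with $I_p+E$. Hence $\mathrm P(X^+)=U(\alpha)$. The first bound in (8) is (3). The second follows by differentiating $U(t)=(X-tg)(I_p+E(t))^{-1/2}$. Indeed, the binomial series bounds $\|(I_p+E)^{-1/2}-I_p\|$ by $C\|E\|$, and the norm of its derivative by $C\|E'\|$, with absolute constants.

By (8), $\widehat g(U(t))=g+O(\delta+s)$. Therefore
$$\tfrac d{dt}f(U(t))=2\langle\widehat g(U(t)),U'(t)\rangle_{U(t)}\le-\|g\|^2+C(\delta+s)\|g\|.$$
Integrate, and use (6) with $\delta(X^+)\le\frac12\delta+2s^2$. This yields
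$$F(X^+)-F(X)\le-s\|g\|+Cs(\delta+s)-\tfrac18A\delta.$$
For $\alpha$ below a constant depending on $M$, we have $Cs\le\min\{\frac12\|g\|,\frac1{16}\}$. Since $A\ge1$, (9) follows. ∎

### 6.2 Proof of Lemma 3.6

If $\lambda\le1/a_h$, all factors lie in $[0,1]$ and (b) is vacuous. So let $\lambda\in J_{l_j}$ with $j<h$. Define
$$\chi(a_i)=1\ \ (i<j),\qquad\chi(a_j)=\tfrac12,\qquad\chi(a_i)=a_i/a_j\ \ (i>j),$$
and extend $\chi$ multiplicatively to words. Then $|1-a_i\lambda|\le\chi(a_i)$. Also, $a_i\lambda>1$ exactly when $i>j$, and in that case $a_i\lambda\le\chi(a_i)$. It therefore suffices to prove two claims about the period $W_{h-1}a_h$:

(i) Every prefix has $\chi\le1$. If it ends in a letter $a_i$ with $i>j$, it has $\chi\le\frac1{16}$.

(ii) If $a_uV$ is a string of consecutive letters, then $a_u\chi(V)\le a_h$.

We first bound the blocks $W_{i-1}a_i$. Clearly $\chi(W_{i-1}a_i)\le1$ for $i\le j$. Next, $\chi(W_ja_{j+1})=2^{-T_j}a_{j+1}/a_j=\frac1{16}$. For $j<i<h$, induction gives
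$$\chi(W_ia_{i+1})=\chi(W_{i-1}a_i)^{T_i+1}\,\frac{a_{i+1}}{a_i}\le16^{-T_i-1}2^{T_i}\le\tfrac1{16}.$$

By construction, every occurrence of $a_i$ is immediately preceded by a full copy of $W_{i-1}$. A prefix ending in $a_i$ is thus a shorter prefix followed by the block $W_{i-1}a_i$. Induction on the length proves (i). Each $W_i$ is a palindrome and a prefix of the period, so its suffixes also have $\chi\le1$.

We prove (ii) by induction on the length of $V$. The empty case is clear, so let $V=V'a_i$. If $V$ contains the whole block $W_{i-1}a_i$ that ends at its last letter, remove that block and apply the induction hypothesis.

Otherwise $a_uV'$ is a suffix of $W_{i-1}$. If $u\le j$, then $a_u\chi(V')\le a_u\le a_j$. If $u>j$, then $a_u\chi(V')=a_j\chi(a_uV')\le a_j$. In both cases, multiplying by $\chi(a_i)\le a_h/a_j$ proves (ii). ∎

### 6.3 Proof of Lemma 3.9

Constants here may depend on $f$, $r$, $m$, $n$ and $p$. The range of $f$ on the manifold is covered by $C\gamma^{-3/2}$ intervals of length $\gamma^{3/2}$. So it suffices to prove the bound with exponent $\frac12+\frac{m-1}{r-1}$, for small $\gamma$. By compactness, we may work in a small neighborhood of one critical point.

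Write $f$ in a chart as $\phi(u,v)$, with $(u,v)\in\mathbb R^m\times\mathbb R^{N-m}$, so that the critical point is the origin and $\partial_v^2\phi(0)$ is invertible. This is possible because the Hessian has rank at least $N-m$. If $m=N$, there is no variable $v$.

The map $(u,v)\mapsto(u,\partial_v\phi)$ is a local $C^{r-1}$ diffeomorphism. Hence there is a $C^{r-1}$ function $v(u)$ with
$$\partial_v\phi(u,v(u))=0,\qquad\|v-v(u)\|\le C\|\partial_v\phi(u,v)\|.$$
The function $\phi_0(u)=\phi(u,v(u))$ has gradient $\partial_u\phi(u,v(u))$, so it is $C^r$. At a point where $\|\widehat g\|\le\gamma$, we obtain
$$\|\nabla\phi_0(u)\|\le C\gamma,\qquad|\phi(u,v)-\phi_0(u)|\le C\gamma^2.$$

Cover the range of $u$ by $C\varrho^{-m}$ balls of radius $\varrho=\gamma^{1/(r-1)}$. On each ball, the Taylor polynomial $q$ of $\phi_0$ of degree $r-1$ satisfies $|\phi_0-q|\le C\gamma\varrho$ and $\|\nabla\phi_0-\nabla q\|\le C\gamma$. By Lemma 2.1, the contribution of this ball to $\mathcal V_\gamma$ is covered by $C$ intervals of length $C\gamma\varrho$.

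Since $r\ge3$, we have $\gamma\varrho\ge\gamma^{3/2}$. Subdividing these intervals gives at most
$$C\varrho^{-m}\cdot\frac{\gamma\varrho}{\gamma^{3/2}}=C\gamma^{-\frac12-\frac{m-1}{r-1}}$$
intervals of length $\gamma^{3/2}$. ∎

## References

[1] Y. Su and W. Huang. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton–Schulz iteration. arXiv:2608.22774, 2026.

[2] N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.* 39, 2019.

[3] C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. *Found. Comput. Math.* 23, 2023.

[4] N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.* 188, 2021.

[5] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

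[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[7] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

[8] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

[9] P. Ablin, S. Vary, B. Gao and P.-A. Absil. Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. *J. Mach. Learn. Res.* 25, 2024.

[10] Y. Zhang, J. Hu, Z. Lai, L. Lin and Z. Wen. Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning. arXiv:2607.25299, 2026.

[11] X. Xiong, B. Gao and P.-A. Absil. A second-order method landing on the Stiefel manifold via Newton–Schulz iteration. arXiv:2605.02838, 2026.

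[12] X. Liu, N. Xiao and Y. Yuan. A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold. *J. Sci. Comput.* 99, 2024.

[13] A. Javaloy and A. Vergari. An embarrassingly simple way to optimize orthogonal matrices at scale. arXiv:2602.14656, 2026.

[14] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.* 202, 2023.

[15] C. W. Gear and I. G. Kevrekidis. Telescopic projective methods for parabolic differential equations. *J. Comput. Phys.* 187, 2003.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

[17] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

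[18] L. A. Levin. Universal sequential search problems. *Probl. Inf. Transm.* 9, 1973.

[19] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* 33, 2023.

[20] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983. See also Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.

[21] A. Edelman, T. A. Arias and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20, 1998.
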